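# Lower Bounds for Exact Evaluation of Truncated Neumann Series

Claude

*Autonomous unpublished manuscript*

## Abstract

When $k$ is a power of 9, the series $S_k(A)=I+A+\cdots+A^{k-1}$ can be evaluated exactly with about $1.58\log_2k$ matrix products. Degree doubling gives the lower bound $\lceil\log_2(k-1)\rceil$, which the kernels of radix 5 and 9 attain. Whether arbitrarily large kernels can stay within a constant of this bound was unclear.

We prove that they cannot. For exact, division-free evaluation with free complex linear combinations, every algorithm needs $\log_2k+\frac14\log^*k-O(1)$ products. Only finitely many radices attain the degree bound, and 9 is the largest of the form $2^p+1$. Stronger bounds hold for two classes that contain the radix-9 algorithm. If no linear combination cancels more than $k^{1-\theta}$ leading coefficients, for fixed $0<\theta\le1$, the excess over $\log_2k$ is at least $\frac19\sqrt{\theta\log_2k}$ for large $k$. If every product multiplies a matrix of the current top degree by a nonconstant factor, the excess is at least $0.3\log_2k/\log_2\log_2k$ for large $k$. When such an algorithm also has bounded reuse of earlier products, its asymptotic coefficient is bounded away from 1. These results do not cover spillover or approximate evaluation, and they do not decide whether the unrestricted optimal coefficient exceeds 1.

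## 1. Introduction

The truncated Neumann series
$$S_k(A)=I+A+\cdots+A^{k-1}$$
is a basic approximate inverse of $I-A$. For dense $A$, its cost is the number of matrix products. Let $\mu_k$ be the least number that evaluates it exactly.

Upper bounds have improved steadily. Binary splitting uses about $2\log_2k$ products [1], and small radix kernels lower the coefficient to about $1.7$ [2, 3]. A kernel is itself a short series $S_m$, and iterating it gives the coefficient $(\mu_m+2)/\log_2m$. Sao [4] found a radix-9 kernel with three products, which gives $1.58$.

The lower bound used in this work is $\mu_m\ge\lceil\log_2(m-1)\rceil$. It depends only on the degree, and it is tight for $m=5$ and $m=9$. If it stayed nearly tight, large kernels would drive the coefficient rapidly to 1. Sao found no exact four-product kernel at radix 15 and suggested that exact constructions may meet a fundamental boundary. Is there such a boundary, and does it hold for every choice of radix?

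We answer this question with three contributions. All concern exact, division-free algorithms with complex coefficients.

First, the degree bound fails by an unbounded amount, with no restriction on the algorithm (Theorem 4.1):
$$\mu_k\ge\log_2k+\tfrac14\log^*k-O(1).$$
Here $\log^*$ is the iterated logarithm. We know of no earlier proof that $\mu_k-\log_2k\to\infty$. The same obstruction shows that radix 9 is the last kernel of degree $2^p$ computable in $p$ products (Theorem 3.1).

Second, the excess over $\log_2k$ is of order at least $\sqrt{\log k}$ for algorithms in which no linear combination cancels more than $k^{1-\theta}$ leading coefficients, for fixed $0<\theta\le1$ (Theorem 5.2).

Third, we consider *star* algorithms, in which each product extends the matrix of highest degree. Their excess is of order at least $\log k/\log\log k$. If their reuse of earlier products is bounded, their coefficient exceeds 1 by a constant that is independent of the radix (Theorem 6.2).

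These bounds are structural, and their constants are too small to limit algorithms at practical $k$. We do not prove that the unrestricted coefficient exceeds 1. Nor do we treat kernels with spillover, such as the radix-15 kernel of [4].

Section 2 fixes the model. Section 3 derives the obstruction, and Sections 4–6 apply it to the three classes. Section 7 discusses related work.

## 2. Background

### 2.1 Cost Model

Additions and multiplications by complex scalars are free. An algorithm that is exact for all matrices is exact for $1\times1$ matrices, so we work with polynomials in one variable $z$.

A *circuit* with $N$ products is a sequence
$$V_0=\operatorname{span}\{1,z\},\qquad g_i=L_iR_i,\qquad V_i=V_{i-1}+\mathbb Cg_i\qquad(1\le i\le N),$$
with nonzero *factors* $L_i,R_i\in V_{i-1}$. We call the $g_i$ *gates*. The circuit computes $S_k$ if $S_k\in V_N$. Throughout, $k\ge2$, and the *excess* of such a circuit is
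$$\Delta=N-\log_2(k-1).$$

Let $d_i$ be the largest degree in $V_i$. Since $d_i\le2d_{i-1}$ and $d_N\ge k-1$,
$$2^{i-\Delta}\le d_i\le2^i.\tag{1}$$
If $d_i>d_{i-1}$, every element of $V_i$ either has degree $d_i$ or lies in $V_{i-1}$. We use this fact repeatedly.

### 2.2 Doubling Steps

Step $i$ is *doubling* if $d_i=2d_{i-1}$, that is, if both factors have degree $d_{i-1}$. Let $s$ be the number of non-doubling steps. Put $\varphi=(1+\sqrt5)/2$ and $\gamma=1-\log_2\varphi=0.3057\ldots$ The next lemma adapts a standard bound for addition chains [5, §4.6.3].

**Lemma 2.1 (Price of non-doubling steps).** *Every circuit computing $S_k$ has $\Delta\ge\gamma s$.*

*Proof.* Let $b_i$ be the larger of $d_i/2$ and the second largest degree in $V_i$. Put $\Psi_i=d_i+b_i/\varphi$. If $d_{i+1}>d_i$, then $b_{i+1}=d_i$.

A doubling step gives $\Psi_{i+1}=2d_i+d_i/\varphi\le2\Psi_i$. A non-doubling step has $\deg g_{i+1}\le d_i+b_i$, and therefore
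$$\Psi_{i+1}\le d_i+b_i+d_i/\varphi=\varphi\Psi_i.$$
Since $\Psi_N\ge d_N\Psi_0$, we obtain $k-1\le d_N\le2^{N-s}\varphi^s$. ∎

It therefore suffices to show that many steps are non-doubling.

### 2.3 Leading Coefficients

We write $O(z^r)$ for a polynomial of degree at most $r$. For nonzero polynomials and $\lambda>0$, write
$$u\sim_\lambda v\quad\text{if}\quad u=cv+O(z^{\deg u-\lambda})\ \text{ for some }c\in\mathbb C.$$
For integer $\lambda$, this says that $u$ and $v$ have the same degree and proportional top $\lambda$ coefficients. It is an equivalence relation, it is preserved by products, and it weakens as $\lambda$ decreases.

## 3. The Radix-9 Boundary

The kernels of radix 2, 3, 5 and 9 double the degree at every product. We show that this pattern stops at 9.

**Theorem 3.1 (Boundary for exact kernels).** *For $p\ge0$, we have $\mu_{2^p+1}=p$ if and only if $p\le3$. Moreover, $\mu_{15}=5$.*

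The proof sets two facts against each other. Matching the leading coefficients of $S_k$ requires many distinct roots, while repeated doubling produces approximate powers, which have few.

**Lemma 3.2 (Root count).** *Let $1\le\lambda\le k$ be an integer. If $S_k\sim_\lambda P$, then $P$ has at least $\lambda-1$ distinct roots.*

*Proof.* By Newton's identities, the roots of $P$ and $S_k$ have the same power sums of orders $1,\dots,\lambda-1$. The roots of $S_k$ are the $k$-th roots of unity other than 1, so these sums equal $-1$. If $P$ has nonzero roots $\alpha$ with multiplicities $m_\alpha$, then
$$1^r+\sum_\alpha m_\alpha\alpha^r=0\qquad(1\le r\le\lambda-1).$$
Suppose the set consisting of 1 and the $\alpha$ had at most $\lambda-1$ elements. The Vandermonde determinant would force the total weight at each element to vanish. But all weights are positive. Hence the set has at least $\lambda$ elements. ∎

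**Lemma 3.3 (Approximate square).** *Suppose steps $j-2,j-1,j$ are doubling, and let $n=d_j$. There is a polynomial $W$ of degree $n/2$ such that every $u\in V_j$ of degree $n$ satisfies $u\sim_{5n/8}(W+\beta)^2$ for some scalar $\beta$.*

*Proof.* Scale $L_j$ and $R_j$ to be monic, and put $W=(L_j+R_j)/2$ and $v=(L_j-R_j)/2$. Then $g_j=W^2-v^2$ and $v\in V_{j-2}$.

Both factors of step $j-1$ have degree $n/4$. Hence
$$v=aL_{j-1}+v'=bR_{j-1}+v''$$
with scalars $a,b$ and $v',v''\in V_{j-3}$. As $d_{j-3}=n/8$, this gives $v^2=ab\,g_{j-1}+O(z^{3n/8})$.

Every element of $V_{j-1}$ is a multiple of $W$ plus $O(z^{n/4})$. Thus $u=cW^2+c'W+O(z^{3n/8})$ with $c\ne0$. Take $\beta=c'/(2c)$. ∎

*Proof of Theorem 3.1.* The cases $p\le1$ are immediate, and the cases $p=2,3$ are the kernels of [3] and [4]. Conversely, suppose $p\ge3$ products compute $S_{n+1}$ with $n=2^p$. Then every step is doubling. Lemmas 3.2 and 3.3 give $n/2\ge5n/8-1$, so $n\le8$.

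For radix 15, consider any circuit with four products. If all steps are doubling, each element of $V_4$ has degree 16 or at most 8. Otherwise the first non-doubling step $i$ has $d_i\le\frac34\cdot2^i$, so $d_4\le12$. Degree 14 therefore never occurs. Five products suffice, because $z^5=1-(1-z)S_5$ and $S_{15}=S_5\cdot(1+z^5+z^{10})$. ∎

The radix-9 kernel meets the inequality $n/2\ge5n/8-1$ with equality. Larger kernels need a form of the argument that applies in the middle of a circuit.

**Checkpoints.** Call $j$ a *checkpoint* if steps $j-3,\dots,j$ are all doubling. At most $4s+3$ of the indices $1,\dots,N$ fail to be checkpoints. The degrees $d_j$ at least double from one checkpoint to the next.

**Lemma 3.4 (Obstruction).** *Let $j$ be a checkpoint with $n=d_j\le k$. If*
$$S_k\sim_{5n/16}Q\,g_j^{\,a}$$
*for a polynomial $Q$ and an integer $a\ge0$, then $Q$ has at least $n/16-1$ distinct roots.*

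*Proof.* Apply Lemma 3.3 at index $j-1$ to both factors of $g_j$. This gives
$$g_j\sim_{5n/16}(W+\beta_1)^2(W+\beta_2)^2,\qquad\deg W=n/4.$$
With $\beta=(\beta_1+\beta_2)/2$, the polynomials $(W+\beta_1)(W+\beta_2)$ and $(W+\beta)^2$ differ by a constant. Hence $S_k\sim_{5n/16}Q\,(W+\beta)^{4a}$. Since 16 divides $n$, Lemma 3.2 applies and requires $5n/16-1$ distinct roots. The power of $W+\beta$ supplies at most $n/4$. ∎

The next three sections each construct such a factorization with too few roots in $Q$.

## 4. General Circuits

In a general circuit, leading terms can cancel and expose coefficients about which Lemma 3.3 says nothing. We handle this with an exact normal form.

**Theorem 4.1 (Unbounded excess).** *For all $k\ge2$,*
$$\mu_k\ge\log_2k+\tfrac14\log^*k-O(1).$$

The key step bounds the length of a run of doubling steps by the number of products that follow it.

**Lemma 4.2 (Run length).** *Let a circuit with $N$ products compute $S_k$. Let $J\le\log_2(k-1)$ and $D=2^{N-J}$. If the $L$ steps ending at step $J$ are all doubling, then $L\le(D+1)(2D+5)$.*

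*Proof.* Suppose $L>(D+1)(2D+5)$. Put $h=d_{J-L}$ and $x_i=g_{J-L+i}$ for $1\le i\le L$, so that $\deg x_i=2^ih$. Call the elements of $V_{J-L}$ *low*.

*Normal form.* Each step after $J$ at most doubles the number of factors from $V_J$. So $S_k$ is a linear combination of products with at most $D$ factors, each of them low or equal to some $x_i$.

For $1\le i<L$, we have $x_{i+1}=(ax_i+v)(bx_i+v')$ with $ab\ne0$ and $v,v'\in V_{J-L+i-1}$. Thus
$$x_i^2=(x_{i+1}-ax_iv'-bx_iv-vv')/(ab).$$
Substitute this for any occurrence of $x_i^2$, and expand $v$ and $v'$ in low elements and $x_1,\dots,x_{i-1}$. Each resulting product has no more factors than before. It has either smaller degree, or equal degree and fewer factors. The process therefore terminates, with
$$S_k=\sum_pq_pX_p,\qquad X_p=\prod_{i=1}^Lx_i^{\epsilon_i},\qquad p=\sum_{i=1}^L\epsilon_i2^i,\tag{2}$$
where
$$\epsilon_i\in\{0,1\}\ \ (i<L),\qquad\sum_i\epsilon_i\le D,\qquad\deg q_p\le Dh.$$
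Note that $p$ determines its digits $\epsilon_i$, and that $\deg X_p=ph$. Among all representations (2) with these properties, choose one that minimizes the largest index $p^*$ with $q_{p^*}\ne0$.

*A gap in the digits.* The positions $1,\dots,L-1$ contain $D+1$ disjoint intervals of length $2D+5$. On one of them, say $b\le i<B$ with $B=b+2D+5$, all digits of $p^*$ vanish. Let $P$ be the part of $p^*$ formed by its digits in positions $i\ge B$. Then $P\le p^*<P+2^b$.

The terms of (2) with $p\ge P$ sum to $X_PQ$, where
$$\deg Q\le(2^b+D)h.\tag{3}$$
We have $Q\ne0$, since otherwise deleting these terms would lower $p^*$.

Now let $p<P$ be another index in (2). The number $p\bmod2^B$ has at most $D$ nonzero binary digits, so it is at most $2^B-2^{B-D}$. Since $2^B$ divides $P$, it follows that $p\le P-2^{B-D}$.

Put $y=x_{B-D}$ and $n=\deg y=2^{b+D+5}h$. Every term with $p<P$ has degree at most $Ph-n+Dh\le Ph-n/2$. Hence $S_k\sim_{n/2}X_PQ$.

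*Contradiction.* For $B-D\le i<L$, we have $x_{i+1}\sim_{n/2}x_i^2$. Therefore $X_P\sim_{n/2}y^a$ for some integer $a\ge0$. The gate $y$ lies at a checkpoint, and $n\le2^J<k$. Lemma 3.4 gives
$$\deg Q\ge2^{b+D+1}h-1.$$
This contradicts (3), because $2^b+D+1<2^{b+D+1}$. ∎

*Proof of Theorem 4.1.* Take an optimal circuit and define
$$t_0=\lceil\Delta\rceil,\qquad t_{i+1}=t_i+(2^{t_i}+1)(2^{t_i+1}+5)+1.$$
If $t_{i+1}\le N$, Lemma 4.2 with $J=N-t_i$ gives a non-doubling step in the interval $(N-t_{i+1},N-t_i]$. These intervals are disjoint, so $N<t_{s+1}$.

We have $t_{i+1}\le2^{2t_i+4}$, so the numbers $u_i=4t_i+7$ satisfy $u_{i+1}\le2^{u_i}$. Using $k\le2^N+1$ and Lemma 2.1,
$$\log^*k\le s+\log^*u_0+O(1)\le\Delta/\gamma+\log^*(4\Delta+11)+O(1).$$
Since $1/\gamma<4$, the right side is at most $4\Delta+O(1)$. ∎

Thus, for every constant $c$, only finitely many radices satisfy $\mu_m\le\log_2m+c$. The growth rate is slow because Lemma 4.2 treats all later products as arbitrary. The next section tracks them individually.

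## 5. Circuits with Limited Cancellation

**Definition 5.1 (Cancellation depth).** Each factor of a circuit, and its output, is given as a linear combination of $1$, $z$ and earlier gates. The *depth* of this combination is the largest degree of a term with nonzero coefficient, minus the degree of the sum. The *cancellation depth* of the circuit is the largest of these depths.

Binary splitting and the radix-5 and radix-9 updates have cancellation depth 0. So does every circuit with nonnegative coefficients.

**Theorem 5.2 (Square-root excess).** *Fix $0<\theta\le1$. For all sufficiently large $k$, every circuit that computes $S_k$ with cancellation depth at most $k^{1-\theta}$ has*
$$N\ge\log_2k+\tfrac19\sqrt{\theta\log_2k}.$$

The idea is that each checkpoint must be paid for by a non-doubling step with a factor of somewhat smaller degree.

**Lemma 5.3 (A factor below each checkpoint).** *Let a circuit compute $S_k$ with cancellation depth at most $\delta$. Let $j$ be a checkpoint, and put $n=d_j$ and $h=n/(32\cdot9^s)$. Assume that*
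$$h\ge1,\qquad6(N+1)\delta\le n\le k-1.$$
*Then some non-doubling step has a factor of degree strictly between $h$ and $n$.*

*Proof.* Suppose not. Doubling steps after $j$ have factors of degree at least $n$. Hence every factor of a step after $j$ is either *low*, of degree at most $h$, or *high*, of degree at least $n$. The output is high.

Put $y=g_j$. Call a gate high if it is $y$ or a later gate with a high factor. High gates have degree at least $n$, and all other gates have degree at most $n/2$.

*Models.* We attach a polynomial $Q_u$ and an integer $a_u\ge0$ to the following objects $u$, so that $Q_uy^{a_u}$ approximates $u$.

- For $y$, take $Q_y=1$ and $a_y=1$.
- For a low factor $u$, take $Q_u=u$ and $a_u=0$.
- For a high gate $g=LR$ after step $j$, take $Q_g=Q_LQ_R$ and $a_g=a_L+a_R$.
- For a high factor or the output, $u=\sum c_gg$, let $a_u$ be the largest $a_g$ among its high terms. Take $Q_u=\sum c_gQ_g$, summed over the high terms with $a_g=a_u$.

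We maintain a *leader* $*$, which is a high gate with maximal $a_*$ among those computed so far. For $x\in\mathbb C\cup\{\infty\}$, with $\operatorname{ord}_\infty=-\deg$, define
$$\phi_x(u)=\frac{a_u}{a_*}\operatorname{ord}_xQ_*-\operatorname{ord}_xQ_u,\qquad\|u\|=\sum_x\max(\phi_x(u),0).$$
Because $\sum_x\phi_x(u)=0$, the negative parts of the $\phi_x(u)$ also sum to $\|u\|$. In particular, $|\phi_x(u)|\le\|u\|$. A low factor has $\|u\|=\deg u\le h$.

*Invariant.* Call step $i>j$ *quiet* if steps $i-1$ and $i$ are both doubling, and *active* otherwise. There are at most $2s$ active steps. Start with $H=0$, and replace $H$ by $3H+h$ at each active step. At all times,
$$H\le h(9^s-1)/2<n/64.\tag{4}$$
We show that the following statements hold after each step $i\ge j$, with $\lambda_i=n/2-(i-j)\delta$.

1. Every high gate satisfies $g=Q_gy^{a_g}+O(z^{\deg g-\lambda_i})$.
2. $\sum_x\max_g\phi_x(g)\le H$, where the maximum is over high gates.
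3. $Q_*$ has at most $H$ distinct roots.

They hold for $i=j$. Assume them after step $i$, and note that $\lambda_i-\delta\ge n/3$. The leader has $\phi_x=0$, so each maximum in statement 2 is nonnegative. Hence $\|g\|\le H$ for every high gate $g$.

*Separation of degrees.* Statement 1 gives $\deg g=na_g+\deg Q_g$. Therefore
$$\deg g=a_g\Bigl(n+\frac{\deg Q_*}{a_*}\Bigr)+\phi_\infty(g).$$
By (4), high gates with equal $a_g$ differ in degree by less than $n/32$. If $a_g>a_{g'}$, then $\deg g\ge\deg g'+n/2$.

*Linear combinations.* Let $u$ be a high combination of the gates computed so far, and let $M$ be the largest degree of its terms. By separation, every term omitted from $Q_u$ has degree at most $M-n/2$. Since $\deg u\ge M-\delta$,
$$u=Q_uy^{a_u}+O(z^{M-\lambda_i})=Q_uy^{a_u}+O(z^{\deg u-\lambda_{i+1}}).\tag{5}$$
In particular, $Q_u\ne0$. The order of a sum is at least the least order of its terms, so $\phi_x(u)\le\max_g\phi_x(g)$. Thus $\|u\|\le H$. Multiplying the approximations of the two factors proves statement 1 after step $i+1$.

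*A quiet step.* Suppose step $i+1$ is quiet. Then $g_i$ exceeds every other gate in degree by at least $n/2$. By separation, it is the only high gate with maximal $a_g$, so it is the leader. Both factors of $g_{i+1}$ involve $g_i$. Hence $g_{i+1}$ has the model $cQ_*^2y^{2a_*}$ with $c\ne0$. Making it the leader changes neither the values $\phi_x$ nor the set of roots.

*An active step.* If the new gate $g=LR$ is not high, there is nothing to check. Otherwise $\phi_x(g)=\phi_x(L)+\phi_x(R)$, so $\|g\|\le2H+h$.

If $a_g\le a_*$, keep the leader. The sum in statement 2 grows by at most $\|g\|$.

If $a_g>a_*$, make $g$ the leader. For each earlier high gate $g'$, the value $\phi_x(g')$ becomes
$$\phi_x(g')-\frac{a_{g'}}{a_g}\phi_x(g)\le\phi_x(g')+\max(-\phi_x(g),0).$$
The sum again grows by at most $\|g\|$. A root $x$ of $Q_g$ that is not a root of the old $Q_*$ has $\phi_x(g)\le-1$ before the change. So there are at most $\|g\|$ new roots. In both cases the bound $3H+h$ suffices, which completes the induction.

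*The output.* Apply (5) to $u=S_k$. It gives $S_k\sim_{n/3}Q_uy^{a_u}$. As above, $Q_u$ has at most $\|u\|$ roots that are not roots of $Q_*$. Its number of distinct roots is therefore at most
$$2H\le h(9^s-1)\le n/32-1.$$
This contradicts Lemma 3.4. ∎

*Proof of Theorem 5.2.* Put $\ell=\log_2k$. We may assume $\Delta\le\sqrt\ell+1$, since otherwise the claim holds. Then $N=O(\ell)$, and $s=O(\sqrt\ell)$ by Lemma 2.1.

By (1), Lemma 5.3 applies with $\delta=k^{1-\theta}$ to every checkpoint $j$ with
$$(1-\theta)\ell+\Delta+\log_2\bigl(192(N+1)9^s\bigr)\le j\le\ell-1.$$
There are $\theta\ell-O(\sqrt\ell)$ such checkpoints.

The non-doubling steps have $2s$ factors. A factor of degree $e$ can serve only checkpoints with $e<d_j<32\cdot9^se$, and there are at most $s\log_29+6$ of these. Hence
$$\theta\ell\le2s^2\log_29+O(\sqrt\ell)\le68\Delta^2+O(\sqrt\ell).$$
For large $k$, this gives $\Delta\ge\frac19\sqrt{\theta\ell}+1$. Finally, $N\ge\ell-1+\Delta$. ∎

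## 6. Star Circuits

The factor $9^s$ in Lemma 5.3 allows a single small factor to serve many checkpoints. For circuits that always extend their top element, it can be replaced by a quantity linear in $s$. We borrow the name from Brauer's star addition chains [6].

**Definition 6.1 (Star circuit).** A circuit is a *star circuit* if $\deg L_i=d_{i-1}$ and $e_i:=\deg R_i\ge1$ at every step. Then $d_i=d_{i-1}+e_i$, and $e_i=d_{r(i)}$ for a unique $r(i)<i$. Its *width* is
$$w=\max_b\#\{i:\ 1\le r(i)\le b\le i-2\}.$$

The width counts pending reuses of earlier products. Multiplications by linear polynomials, which have $r(i)=0$, are not counted. Every counted step is non-doubling, so $w\le s$.

For example, consider the residual iteration of [4],
$$R=I-(I-A)Y,\qquad Y\leftarrow S_m(R)\,Y.$$
With the kernels of radix 2, 3, 5 or 9, it is a star circuit of width at most 1.

**Theorem 6.2 (Star lower bound).** *Every star circuit of width $w$ that computes $S_k$ has*
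$$N\ge\log_2(k-1)+\gamma\,\frac{\log_2(k-1)-4}{11+\log_2(w+2)}.$$
*For all sufficiently large $k$, every star circuit that computes $S_k$, of any width, has*
$$N\ge\log_2k+0.3\,\frac{\log_2k}{\log_2\log_2k}.$$

*Proof.* Deleting final steps does not increase the width, so assume $d_N=k-1$. Fix a checkpoint $j\ge5$ and put $n=d_j$. Then $32\le n<k$.

*Blocks.* Call a step $i>j$ *short* if $e_i<n$, and *long* otherwise. Short steps are non-doubling. Partition the indices $j,\dots,N$ into blocks $[a,b]$, starting a new block at $j$ and at every long step.

We claim that every $u\in V_N$ of degree $d_i$, with $a\le i\le b$, satisfies
$$u=g_aP_u+O(z^{d_i-n/2}),\qquad\deg P_u=d_i-d_a.\tag{6}$$
For $i=a$, this holds because $d_a-d_{a-1}\ge n/2$. For $i>a$, the gate $g_i=L_iR_i$ satisfies (6) with the polynomial $P_{L_i}R_i$, by induction. Any other $u$ of degree $d_i$ is a multiple of $g_i$ plus an element of lower degree. That element either satisfies (6) in the same block or has degree at most $d_{a-1}$. This proves the claim.

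*Counting roots.* Both factors of a long step have degree at least $n$, so (6) applies to them in earlier blocks. It also applies to the output. Induction over the blocks gives $S_k\sim_{n/2}Q\,g_j^{\,\alpha}$ for some integer $\alpha$. Every root of $Q$ is a root of some $P_u$, where $u$ is the output or a factor of a long step.

A block $[a,b]$ supplies at most $w+2$ such polynomials. At most two come from step $b+1$, or from the output if $b=N$. At most $w$ come from steps $i\ge b+2$ with $r(i)\in[a,b]$. Each has degree at most $d_b-d_a$, which is the sum of $e_i$ over the short steps of the block. Lemma 3.4 now gives
$$(w+2)\sum_{i>j,\ e_i<n}e_i\ \ge\ \frac n{16}-1\ \ge\ \frac n{32}.$$
With $K=32(w+2)$, it follows that
$$\sum_{\substack{i\text{ non-doubling}\\ e_i<d_j}}\min\Bigl(1,\frac{Ke_i}{d_j}\Bigr)\ge1.\tag{7}$$

*Summing over checkpoints.* There are at least $N-4s-4$ checkpoints $j\ge5$. Their degrees at least double, so a fixed step $i$ contributes to all the sums (7) a total of at most
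$$\sum_{t\ge0}\min(1,K2^{-t})\le\log_2K+2.$$
Hence
$$N\le4+s\bigl(11+\log_2(w+2)\bigr).\tag{8}$$
The first claim follows from (8), Lemma 2.1 and $N\ge\log_2(k-1)$. For the second, we may assume $N\le2\log_2k$. Then $w\le2\log_2k$, and $\gamma>0.3$ absorbs the lower-order terms. ∎

The general boundary can now be made explicit, although the constant is crude.

**Corollary 6.3 (Finitely many tight radices).** *If $\mu_m=\lceil\log_2(m-1)\rceil$, then $m\le2^{43}+1$.*

*Proof.* An optimal circuit has $\Delta<1$, so (1) gives $d_i>2^{i-1}\ge d_{i-1}$ for all $i\ge1$. If both factors of a step $i+1\ge2$ had degree below $d_i$, they would lie in $V_{i-1}$. This would give $d_{i+1}\le2^i$, which is impossible. So the circuit is a star circuit, after ordering the factors of each step. Lemma 2.1 gives $w\le s\le3$, and (8) gives $N\le43$. ∎

### 6.1 Comparison

Table 1 collects the bounds. Each applies to every sufficiently large $k$, so none can be avoided by a favorable choice of radix.

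**Table 1.** Lower bounds on $N-\log_2k$ for exact evaluation of $S_k$, for large $k$.

| Circuits | Lower bound | Theorem |
|---|---|---|
| All | $\frac14\log^*k-O(1)$ | 4.1 |
| Cancellation depth at most $k^{1-\theta}$ | $\frac19\sqrt{\theta\log_2k}$ | 5.2 |
| Star | $0.3\log_2k/\log_2\log_2k$ | 6.2 |
| Star, fixed width $w$ | $0.3\log_2k/(11+\log_2(w+2))$ | 6.2 |

In particular, a star kernel of large radix $m$ gives an update coefficient of at least $1+0.3/\log_2\log_2m$. Reaching coefficient $1+\eta$ with such kernels would require a radix doubly exponential in $1/\eta$.

### 6.2 Role of the Hypotheses

**Division.** The identity $S_{2^n}=(z^{2^n}-1)/(z-1)$ uses $n$ products and one division. By Theorem 4.1, that single division saves an unbounded number of operations.

**Characteristic.** In characteristic 2, we have $S_{2^n}=(1+z)^{2^n-1}$. The exponent $2^a-1$ becomes $2^{2a}-1$ after $a$ squarings and one further product. For $n$ a power of two, this gives a star circuit with $n+\log_2n-1$ products, width at most 1 and no cancellation. Theorems 5.2 and 6.2 therefore fail in characteristic 2. Their proofs rely on the positivity of root multiplicities in Lemma 3.2.

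## 7. Related Work

Work on $S_k$ has concentrated on upper bounds. Lei and Nakamura [1] treated binary splitting. Dimitrov and Coelho [2] and Gustafsson et al. [3] used larger kernels. Sao [4] constructed the radix-9 kernel and raised the boundary question answered here.

For general polynomials, Paterson and Stockmeyer [7] showed that on the order of $\sqrt k$ products are necessary and sufficient. Strassen [8] gave explicit hard polynomials, using coefficients of very large size or algebraic degree. Neither argument applies to $S_k$. Jarlebring and Lorentzon [9] study the set of polynomials computable with a fixed number of products, including circuits of reduced degree. The degree gap that excludes radix 15 is elementary, and we claim no novelty for it.

The closest lower bounds concern addition chains. The degrees in a circuit without cancellation form such a chain. So Erdős's theorem [10] gives those circuits an excess of order $\log k/\log\log k$ for almost all $k$, and Schönhage's theorem [11] gives a bound in terms of the binary digits of $k-1$. These results give no unbounded excess at degrees with short chains, such as powers of two, which a kernel designer is free to choose. Our bounds use the coefficients of $S_k$ and hold at these degrees too.

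Two tools are borrowed. Lemma 2.1 is the Fibonacci estimate for addition chains [5], extended to allow cancellation. The polynomial $W+\beta$ in Lemma 3.3 is an approximate root in the sense of Abhyankar and Moh [12].

## 8. Conclusion

Exact radix kernels cannot keep pace with degree doubling. We established three forms of this statement for division-free evaluation over $\mathbb C$:

1. For unrestricted circuits, $\mu_k-\log_2k\to\infty$. Radix 9 is the last kernel that doubles its degree at every product.
2. With cancellation depth at most $k^{1-\theta}$, for fixed $0<\theta\le1$, the excess is $\Omega(\sqrt{\log k})$.
3. For star circuits, the excess is $\Omega(\log k/\log\log k)$. At bounded width, the coefficient is bounded away from 1.

Three questions remain.

1. *The optimal coefficient.* Is $\liminf\mu_k/\log_2k>1$?
2. *Deep cancellation.* Does Theorem 5.2 hold with no restriction on the cancellation depth?
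3. *Spillover.* Is the excess also unbounded for kernels that match only the lowest $k$ coefficients? Our proofs use the highest coefficients, which spillover leaves free.
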